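# Control Realization of Schrödinger Bridges under Process Noise: A Characterization by Lottery Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Kashima proved that maximum-entropy (MaxEnt) distribution steering of a deterministic discrete-time system is equivalent to a Schrödinger bridge (SB) problem. This paper determines how far the equivalence extends under process noise. We call a system a *lottery of order $L$* if, under the reference input, it behaves as though the input proposed $L$ independent, identically distributed next states and the noise selected one uniformly. Order one is the deterministic case. For every lottery, whenever the optimal cost is finite, the optimal state process is an SB, and we give a Markov policy that realizes it.

We then prove two converses. The first assumes a deterministic initial state and a reference process that is not a single trajectory, but needs no regularity. If the optimal cost equals a weighted SB objective for all bounded state costs and all targets, then the weight is an integer and the system is a lottery of that order. The second assumes zero state cost, an input that affects the state, and reference transition densities satisfying four nondegeneracy conditions. The optimal state processes are then SBs of one common reference if and only if the system is a lottery.

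## I. Introduction

This paper concerns discrete-time Schrödinger bridges (SBs) over systems subject to process noise. An SB is the path measure nearest to a reference, in Kullback–Leibler (KL) divergence, among those with prescribed initial and terminal marginals [1]. For diffusions whose input and noise enter through the same channel, it is the state process of a minimum-energy steering problem [2].

Ito and Kashima [3, Theorem 1] recently obtained a discrete-time counterpart for deterministic systems $x_{k+1}=f_k(x_k,u_k)$. When the maximum-entropy (MaxEnt) steering cost is finite, the optimal state process is an SB whose reference does not depend on the target. Their proof reweights the reference state-input distribution by a function of the endpoints.

Under process noise, such a reweighting generally changes the law of the noise, which no policy can do. This obstruction is familiar from control as inference [4]. It does not settle the question, because an SB involves only the states, and a different policy might still generate it. We show that this happens for a specific class of noisy systems, and we prove two converses.

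*Contributions:* The results are as follows.

1. We extend the MaxEnt–SB equivalence to lotteries of every order $L$ (Theorem 1). The case $L=1$ recovers [3, Theorem 1]. Borel dynamics, input constraints, unbounded state costs, and singular transitions are allowed.
2. From a deterministic initial state, we show that lotteries are the only systems for which the equivalence holds at the level of optimal values, for all bounded state costs and targets (Theorem 2). Unless the reference process is a single trajectory, the weight on the KL divergence must be an integer.
3. For zero state cost, an input that affects the state, and nondegenerate transition densities, we obtain the same characterization from the optimal path measures alone (Theorem 3). For any other system in this class, a given reference works only for a nowhere dense set of terminal costs. None of the four nondegeneracy conditions can be dropped from the theorem. Corollary 1 verifies them for a class of additive models, in which arbitrarily small additive noise destroys the equivalence.

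*Related work:* The equivalence was first established for deterministic linear systems with Gaussian marginals [5]. Recent discrete-time variants treat Gaussian mixtures [6] and an optimized reference [7]. Linearly solvable control [8] lets the controller choose transition probabilities freely, and [9] explains why causal inputs cannot do this under additive noise. A linear Bellman equation also arises for a suitably matched risk-sensitive objective [10], which differs from the expected cost used here. In continuous time, the Hopf–Cole transform gives linear equations when the input and noise covariances are proportional [11]; see [12] for the mismatched case. There, the proportionality constant can be any positive number. We are not aware of an earlier characterization for noisy discrete-time systems.

Our proofs use Csiszár's theory of KL projections [13]. The covariance identity (20) below is the variance function of the multinomial family, whose integer parameter is classical [14], [15]. The three-point identity (19) is a measure-valued form of the integrability equation for Veronese webs [16]. We prove both identities and their consequences directly.

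*Organization:* Section II states the problems and defines lotteries. Section III proves the equivalence. Sections IV and V prove the converses, and Section VI examines the nondegeneracy conditions. Section VII concludes.

*Notations:* We write $x_{0:k}=(x_0,\dots,x_k)$ and $\mu(\phi)=\int\phi\,d\mu$. The KL divergence is $D(\cdot\|\cdot)$, and $\delta_x$ is a point mass. The space $\mathcal B$ consists of the bounded Borel functions on $\mathbb R^n$, with the supremum norm. We fix a countable set $\mathcal B_0\subset C_0(\mathbb R^n)$ that is uniformly dense in $C_0(\mathbb R^n)$ and closed under rational linear combinations.

We use the chain rule and convexity of $D$, together with the following standard facts.

- **(F1)** A convex set of probability measures that is closed in total variation contains exactly one minimizer of $D(\cdot\|Q)$, provided the infimum is finite [13, Theorem 2.1].
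- **(F2)** With $v$ bounded and measurable, $D(P\|Q)=\sup_v\{P(v)-\log Q(e^v)\}$ and $\log Q(e^v)=\max_P\{P(v)-D(P\|Q)\}$ [17].
- **(F3)** The law of a random probability measure $\xi$ is determined by the numbers $\mathbb E[e^{\xi(v)}]$, $v\in\mathcal B$ [18].

## II. Problem formulation

We describe the steering problem, the SB problem, and the class of systems that connects them.

### A. MaxEnt distribution steering under process noise

Consider
$$x_{k+1}=f_k(x_k,u_k,w_k),\qquad x_0\sim\mu_0,\qquad k=0,\dots,N-1. \tag{1}$$
Here $x_k\in\mathbb R^n$, the input $u_k$ lies in a Borel set $\mathbb U\subseteq\mathbb R^m$, and $f_k$ is Borel. A policy $\pi$ draws $u_k$ from a Borel kernel $\pi_k(\cdot\mid h_k)$, where $h_k=(x_0,u_0,\dots,x_k)$. The noise $w_k$ has a fixed law and is independent of $(h_k,u_k)$. Let $p_k^{x,u}$ be the law of $f_k(x,u,w_k)$.

Under $\pi$, the joint law of all states and inputs is $\mathbf P^\pi$. The law of $x_{0:N}$, called the path measure, is $\mathbb P^\pi$.

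Fix Borel state costs $q_k:\mathbb R^n\to[0,\infty)$ and a Markov reference policy $R=\{R_k(du\mid x)\}$. The choice $R_k(du\mid x)\propto e^{-\ell_k(u)}du$ gives the entropy-regularized input cost of [3]. The objective is
$$
\begin{aligned}
J(\pi)&=\mathbb E^\pi\sum_{k=0}^{N-1}\Big[q_k(x_k)+D\big(\pi_k(\cdot\mid h_k)\,\|\,R_k(\cdot\mid x_k)\big)\Big]\\
&=\mathbb P^\pi(q)+D(\mathbf P^\pi\|\mathbf P^R),
\end{aligned}\tag{2}
$$
where $q(x_{0:N})=\sum_{k<N}q_k(x_k)$.

**Problem 1 (MaxEnt distribution steering).** *Given $\mu_N$, minimize $J(\pi)$ subject to (1) and $x_N\sim\mu_N$.*

Its infimum is denoted by $J^*$, with $\inf\varnothing=\infty$.

### B. Schrödinger bridge

Let $\Gamma(\mu_0,\mu_N)$ be the set of path measures with these endpoint marginals.

**Problem 2 (Schrödinger bridge).** *Given a path measure $\mathbb Q$, find a minimizer of*
$$S(\mathbb Q):=\inf_{\mathbb P\in\Gamma(\mu_0,\mu_N)}D(\mathbb P\|\mathbb Q). \tag{3}$$

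When $S(\mathbb Q)<\infty$, the minimizer exists and is unique by (F1). Only in this case do we call it the *SB for $\mathbb Q$*.

### C. Lottery systems

Drawing $u\sim R_k(\cdot\mid x)$ makes $\xi=p_k^{x,u}$ a random probability measure. Let $\Lambda_k^x$ be its law, and put
$$K_k^x=\int\xi\,\Lambda_k^x(d\xi),\qquad W_k^x(v)=\log\int e^{\xi(v)}\Lambda_k^x(d\xi),\quad v\in\mathcal B. \tag{4}$$
The path measure $\mathbb P^R$ is Markov with transitions $K_k^x$. Its marginal at time $k$ is denoted by $\nu_k$.

**Definition 1.** The system, together with $R$ and $\mu_0$, is a *lottery of order $L\in\{1,2,\dots\}$* if, for every $k$ and $\nu_k$-a.e. $x$, the measure $\Lambda_k^x$ is the law of
$$\frac1L\sum_{i=1}^L\delta_{Y_i},\qquad Y_1,\dots,Y_L\ \text{independent with law }K_k^x.$$
It is *inert* if $\Lambda_k^x$ is a point mass for every $k$ and $\nu_k$-a.e. $x$, so that the input has no effect.

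By (F3), the lottery property at $(k,x)$ is equivalent to
$$W_k^x(v)=L\log K_k^x(e^{v/L})\qquad\text{for all }v\in\mathcal B. \tag{5}$$

**Example 1.** Every deterministic system is a lottery of order one, for every $R$. The following systems are lotteries of order $L$ when $w_k$ is uniform on $\{1,\dots,L\}$.

- *Random channel selection.* Take $u=(u^1,\dots,u^L)$ with components i.i.d. under $R_k$, and $x_{k+1}=\bar f_k(x_k,u_k^{w_k})$ with any Borel $\bar f_k$.
- *Multiplicative noise.* Take $R_k$ standard Gaussian and $x_{k+1}=\bar f_k(x_k)+B_k^{w_k}(x_k)u_k$. Require that $B_k^i(B_k^j)^\top=0$ for $i\ne j$ and that $B_k^i(B_k^i)^\top$ not depend on $i$.

A scalar instance of order two is $x_{k+1}=\bar f_k(x_k)+u_k^1\pm u_k^2$, with a fair random sign and input cost $\|u\|^2/2$. ◇

## III. Schrödinger bridge characterization for lottery systems

We first record what holds for arbitrary noise. We then compute the least cost of generating a given path measure in a lottery.

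### A. Optimal policies and control realization

The next statement is a routine extension of the corresponding part of [3]. Its proof is in Appendix I.

**Proposition 1 (Existence and uniqueness).** *If $J^*<\infty$, then Problem 1 has a unique optimal state-input distribution, and a Markov policy generates it.*

We denote the corresponding path measure by $\mathbb P^*$.

Any $\mathbb P\ll\mathbb P^R$ with initial marginal $\mu_0$ has transitions of the form $b_k(x_{0:k},y)K_k^{x_k}(dy)$. We choose $b_k$ finite, nonnegative, Borel, and of integral one in $y$.

**Proposition 2 (Control realization).** *In a lottery of order $L$, every policy satisfies*
$$D(\mathbf P^\pi\|\mathbf P^R)\ge L\,D(\mathbb P^\pi\|\mathbb P^R). \tag{6}$$
*For $\mathbb P$ as above, the policy*
$$\pi_k(du\mid h_k)=\exp\Big(L\int\log b_k(x_{0:k},y)\,p_k^{x_k,u}(dy)\Big)R_k(du\mid x_k) \tag{7}$$
*satisfies $\mathbb P^\pi=\mathbb P$ and attains equality in (6). Here $e^{-\infty}=0$, and $\pi_k=R_k$ on the exceptional states of Definition 1.*

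*Proof.* For (6), we may assume that its left side is finite. Then (5) holds at $x_k$ almost surely. Let $\beta_k$ be the conditional law of $x_{k+1}$ given $h_k$. Applying (F2) to $u\mapsto p_k^{x_k,u}(Lv)$ gives
$$D(\pi_k\|R_k)\ge L\beta_k(v)-W_k^{x_k}(Lv)=L\big[\beta_k(v)-\log K_k^{x_k}(e^v)\big].$$
The supremum over $v$ is $L\,D(\beta_k\|K_k^{x_k})$. Averaging $\beta_k$ over the past inputs, given $x_{0:k}$, yields the transition of $\mathbb P^\pi$. Convexity and the chain rule now give (6).

For the second claim, fix $x_{0:k}$ with $x_k$ nonexceptional, and abbreviate $b=b_k(x_{0:k},\cdot)$ and $K=K_k^{x_k}$. In the representation of Definition 1, the weight in (7) is $B=\prod_i b(Y_i)$. Independence gives, for $\phi\in\mathcal B$,
$$\mathbb E[B]=1,\qquad \mathbb E\Big[\frac BL\sum_i\phi(Y_i)\Big]=K(b\phi),\qquad \mathbb E[B\log B]=L\,K(b\log b).$$
Thus (7) is a probability kernel, it produces the transition $bK$, and its divergence from $R_k$ is $L\,D(bK\|K)$. By induction on $k$, the states have law $\mathbb P$ and almost surely avoid the exceptional sets. Summing over $k$ gives equality in (6). ∎

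### B. Equivalence with Schrödinger bridges

Following [8] and [3], but with the state costs divided by $L$, define $\psi_N=1$ and $\psi_k(x)=e^{-q_k(x)/L}K_k^x(\psi_{k+1})$. Then $0<\psi_k\le1$. Set
$$V_0=-L\log\psi_0,\qquad \bar{\mathbb Q}=\frac{e^{-q/L}}{\psi_0(x_0)}\,\mathbb P^R. \tag{8}$$
The path measure $\bar{\mathbb Q}$ has initial marginal $\mu_0$ and does not depend on $\mu_N$.

**Theorem 1 (MaxEnt–SB equivalence for lotteries).** *Suppose that the system is a lottery of order $L$. For all state costs and all $\mu_N$,*
$$J^*=\inf_{\mathbb P\in\Gamma(\mu_0,\mu_N)}\big\{\mathbb P(q)+L\,D(\mathbb P\|\mathbb P^R)\big\}=\mu_0(V_0)+L\,S(\bar{\mathbb Q}). \tag{9}$$
*If this value is finite, then $\mathbb P^*$ is the SB for $\bar{\mathbb Q}$. This SB is Markov, and (7), applied to its Markov transition densities, is an optimal Markov policy.*

*Proof.* The first equality follows from (2) and Proposition 2. The measures $\bar{\mathbb Q}$ and $\mathbb P^R$ are equivalent, and for $\mathbb P\ll\mathbb P^R$,
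$$q+L\log\frac{d\mathbb P}{d\mathbb P^R}=V_0(x_0)+L\log\frac{d\mathbb P}{d\bar{\mathbb Q}}\qquad\mathbb P\text{-a.s.}$$
All four terms have $\mathbb P$-integrable negative parts. Integration therefore gives the second equality, also when the value is infinite.

If $J^*<\infty$, then (6) and the same identity give $J^*\ge\mu_0(V_0)+L\,D(\mathbb P^*\|\bar{\mathbb Q})$. By (9), $\mathbb P^*$ attains $S(\bar{\mathbb Q})$. It is Markov by Proposition 1, so $b_k$ can be chosen to depend only on $(x_k,y)$. Proposition 2 shows that the resulting policy (7) has cost $J^*$. ∎

When $\mu_0(V_0)<\infty$, minimizing (9) over $\mu_N$ identifies $\bar{\mathbb Q}$ as the optimal path measure without a terminal constraint. For a deterministic system, the weight in (7) is $b_k(x_k,f_k(x_k,u))$, and we recover [3, Theorem 1].

## IV. Necessity from the optimal values

We now ask whether (9) can hold for other systems if both the weight and the reference are left free. The first lemma is the standard soft Bellman recursion; see, e.g., [4].

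For $\mathbf g=(g_0,\dots,g_N)\in\mathcal B^{N+1}$, let $v_N=g_N$ and
$$
\begin{aligned}
v_k(x)&=g_k(x)+W_k^x(v_{k+1}),\\
\pi_k^{\mathbf g}(du\mid x)&=\exp\big(p_k^{x,u}(v_{k+1})-W_k^x(v_{k+1})\big)R_k(du\mid x).
\end{aligned}\tag{10}
$$

**Lemma 1 (Soft Bellman identity).** *Every policy satisfies*
$$D(\mathbf P^\pi\|\mathbf P^R)-\mathbb E^\pi\sum_{k=0}^Ng_k(x_k)=D(\mathbf P^\pi\|\mathbf P^{\pi^{\mathbf g}})-\mu_0(v_0). \tag{11}$$

*Proof.* The log-density of $\mathbf P^{\pi^{\mathbf g}}$ with respect to $\mathbf P^R$ is the bounded function
$$\sum_{k<N}\big[p_k^{x_k,u_k}(v_{k+1})-v_k(x_k)+g_k(x_k)\big].$$
Under any policy, $p_k^{x_k,u_k}(v_{k+1})$ and $v_{k+1}(x_{k+1})$ have the same expectation. The expectation of the sum therefore telescopes, which gives (11). ∎

The next lemma is the classical integrality of the binomial parameter.

**Lemma 2 (Integrality).** *Let $\theta>0$, and let $K$ be a probability measure that is not a point mass. If a random probability measure $\xi$ satisfies $\mathbb E[e^{\xi(v)}]=K(e^{v/\theta})^\theta$ for all $v\in\mathcal B$, then $\theta$ is an integer.*

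*Proof.* Choose $A$ with $\rho=K(A)\in(0,1)$. The entire function $Z(t)=\mathbb E[e^{t\theta\xi(A)}]$ equals $(1-\rho+\rho e^t)^\theta$ for real $t$. Hence
$$\frac{Z'(t)}{Z(t)}=\frac{\theta\rho e^t}{1-\rho+\rho e^t}$$
as meromorphic functions. The right side has a pole with residue $\theta$, so $\theta$ is the order of a zero of $Z$. ∎

**Theorem 2 (Characterization by optimal values).** *Let $\mu_0=\delta_{\bar x}$, and suppose that $\mathbb P^R$ is not a point mass. Let $\theta>0$, and let $\mathbb Q$ be any path measure starting at $\bar x$. The following are equivalent.*

*(a) For all bounded state costs and all $\mu_N$,*
$$J^*=\inf_{\mathbb P\in\Gamma(\mu_0,\mu_N)}\{\mathbb P(q)+\theta D(\mathbb P\|\mathbb Q)\}.$$

*(b) The number $\theta$ is an integer, $\mathbb Q=\mathbb P^R$, and the system is a lottery of order $\theta$.*

*Proof.* Theorem 1 shows that (b) implies (a). Assume (a). Given $\mathbf g$, take $q_k=\|g_k\|-g_k$, subtract $\mu_N(g_N)$, and minimize over $\mu_N$. Lemma 1 and (F2) yield
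$$v_0(\bar x)=\theta\log\mathbb E_{\mathbb Q}\exp\Big(\frac1\theta\sum_{j=0}^Ng_j(x_j)\Big). \tag{12}$$

Fix $k<N$ and $v\in\mathcal B$. The two sequences
$$(g_0,\dots,g_k,0,\dots,0)\quad\text{and}\quad(g_0,\dots,g_{k-1},\,g_k-W_k^{\,\cdot}(v),\,v,\,0,\dots,0)$$
both give $v_k=g_k$ in (10), and hence the same $v_0$. By (12),
$$\mathbb E_{\mathbb Q}\Big[\prod_{j\le k}e^{g_j(x_j)/\theta}\,\Big(e^{[v(x_{k+1})-W_k^{x_k}(v)]/\theta}-1\Big)\Big]=0.$$
As $g_0,\dots,g_k$ vary, these products determine finite signed measures on $(\mathbb R^n)^{k+1}$. Therefore the conditional law $\widetilde K$ of $x_{k+1}$ given $x_{0:k}$ under $\mathbb Q$ satisfies
$$W_k^{x_k}(v)=\theta\log\widetilde K(e^{v/\theta})\qquad\mathbb Q\text{-a.s.}$$

Outside one null set this holds for all $v\in\mathcal B_0$. The identity is preserved under bounded pointwise limits, so it then holds for all $v\in\mathcal B$. Differentiating at $v=0$ gives $\widetilde K=K_k^{x_k}$. Thus $\mathbb Q=\mathbb P^R$.

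Since $\mathbb P^R$ is not a point mass, for some $k$ the measure $K_k^{x_k}$ is not a point mass with positive probability. Lemma 2 shows that $\theta$ is an integer, and (5) gives (b). ∎

A system is a lottery of order $L$ from every initial distribution exactly when it is one from every point mass. Thus Theorem 2 shows that Theorem 1, read for all marginals and state costs, holds for no larger class of systems.

## V. Necessity from the optimal path measures

The optimal path measure could conceivably be an SB even though the optimal values are unrelated. This section excludes that possibility for nondegenerate transitions. Throughout, $\mu_0$ is fixed and $q\equiv0$.

### A. Nondegeneracy conditions

In (A1) and (A2), functions of the first argument of $\kappa_k$ are compared up to $\nu_k$-null sets.

**Assumption 1 (Nondegenerate transitions).** *For each $k$, we have $K_k^x(dy)=\kappa_k(x,y)\,dy$ with $\kappa_k$ finite and Borel, and the following hold.*

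- **(A1)** *For all distinct $y,z$ outside a fixed Lebesgue-null set, $\kappa_k(\cdot,y)$ and $\kappa_k(\cdot,z)$ are not proportional unless one of them vanishes.*
- **(A2)** *For $\nu_k$-a.e. $x$ and $(K_k^x)^{\otimes3}$-a.e. $(y_1,y_2,y_3)$, the three functions $\kappa_k(\cdot,y_i)\kappa_k(\cdot,y_j)$, $i<j$, are linearly independent.*
- **(A3)** *There is no Borel set $A$ with $0<\nu_k(A)<1$ such that $K_k^x\perp K_k^{x'}$ for $\nu_k^{\otimes2}$-a.e. $(x,x')\in A\times A^c$.*
- **(A4)** *If $k\ge1$, $\sigma\in L^1(\mathbb R^n)$, and $\int\sigma(x)K_k^x\,dx=0$, then $\sigma=0$.*

These conditions involve only the averaged transitions $K_k^x$. They do not refer to how the randomness is divided between input and noise.

For $g\in\mathcal B$, apply (10) with $\mathbf g=(0,\dots,0,g)$, that is, with terminal cost $-g$. Write $v_k^g$ and $\mathbb P^g$ for the resulting functions and path measure. By Lemma 1, $\mathbb P^g$ is the optimal path measure of Problem 1 for its own terminal marginal, and its cost is finite. We study the following property.

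> **(B)** There is a path measure $\mathbb Q$ such that the set of $g$ for which $\mathbb P^g$ is the SB for $\mathbb Q$, between the endpoint marginals of $\mathbb P^g$, is dense in some open ball of $\mathcal B$.

### B. Consequences of the bridge property

Suppressing the index $k$, define the tilted moment measures
$$m_v^x=\int\xi\,e^{\xi(v)-W^x(v)}\Lambda^x(d\xi),\qquad M_v^x=\int\xi\otimes\xi\,e^{\xi(v)-W^x(v)}\Lambda^x(d\xi). \tag{13}$$
The density $dm_v^x/dK^x$ lies between $e^{-2\|v\|}$ and $e^{2\|v\|}$. The measure $M_v^x$ is symmetric with marginals $m_v^x$. If $\partial_h$ denotes differentiation with respect to $v$ in the direction $h\in\mathcal B$, then
$$\partial_hW^x(v)=m_v^x(h),\qquad \partial_hm_v^x(\phi)=M_v^x(\phi\otimes h)-m_v^x(\phi)m_v^x(h). \tag{14}$$

The measure $\mathbb P^g$ is Markov, and its transition at time $k$ is $m_v^x$ with $v=v_{k+1}^g$. In particular, $F^g=\log(d\mathbb P^g/d\mathbb P^R)$ is bounded.

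Set $\mathsf K_N\chi=\chi$ and $\mathsf K_k\chi(x)=K_k^x(\mathsf K_{k+1}\chi)$. Since $W^x(v)=K^x(v)+O(\|v\|^2)$ uniformly in $x$,
$$v_k^{t\chi}=t\,\mathsf K_k\chi+O(t^2)\qquad\text{in }\mathcal B\text{ as }t\to0. \tag{15}$$
Repeated use of (A4) gives, for $1\le k\le N$ and $\sigma\in L^1(\mathbb R^n)$,
$$\int\sigma\,\mathsf K_k\chi\,dx=0\ \text{ for all }\chi\in\mathcal B_0\quad\Longrightarrow\quad\sigma=0. \tag{16}$$

Let $\mathcal S$ be the closure in $L^1(\mathbb P^R)$ of $\{\alpha(x_0)+\beta(x_N):\alpha,\beta\in\mathcal B\}$.

**Lemma 3 (Elimination of the reference).** *If (B) holds, then $F^g\in\mathcal S$ for every $g\in\mathcal B$.*

*Proof.* Let $\eta\in L^\infty(\mathbb P^R)$ annihilate $\mathcal S$, and put $\Phi(g)=\mathbb E^R[\eta F^g]$. Suppose that $\mathbb P^g$ is the SB for $\mathbb Q$. For small $|t|$, the measure $\mathbb P^g+t\eta\,\mathbb P^R$ is a probability measure with the same endpoint marginals. Also, $\log(d\mathbb P^g/d\mathbb Q)$ belongs to $L^1(\mathbb P^g)=L^1(\mathbb P^R)$. Differentiating the divergence from $\mathbb Q$ at $t=0$ gives
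$$\Phi(g)+\mathbb E^R\Big[\eta\log\frac{d\mathbb P^R}{d\mathbb Q}\Big]=0.$$
Thus $\Phi$ is constant on a dense subset of a ball. Moreover,
$$F^g=\log\mathbb E^R\Big[\exp\sum_{k<N}\big(p_k^{x_k,u_k}(v_{k+1}^g)-v_k^g(x_k)\big)\,\Big|\,x_{0:N}\Big].$$
Together with (10), this expresses $g\mapsto F^g$ through bounded linear maps, exponentials, and logarithms of functions bounded away from zero. These operations are real analytic in the supremum norm. Hence $\Phi$ is real analytic, and so constant, on $\mathcal B$. Since $\Phi(0)=0$, the Hahn–Banach theorem gives the claim. ∎

The next lemma localizes this conclusion to one time step and extends it from the functions $v_{k+1}^g$ to all of $\mathcal B$. Its proof is in Appendix II.

**Lemma 4 (Proportional transitions).** *Suppose that Assumption 1 and (B) hold, and fix $k$. There is a Borel set $X$ with $\nu_k(X)=1$ such that, for all $x,x'\in X$ and $v\in\mathcal B$,*
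$$\kappa(x,y)\,m_v^{x'}(dy)=\lambda\,\kappa(x',y)\,m_v^x(dy) \tag{17}$$
*for some $\lambda=\lambda(x,x',v)>0$.*

The central step is that (17) determines the form of the transitions.

**Lemma 5 (One-step rigidity).** *Suppose that Assumption 1 and (B) hold. For each $k$, there is $\varepsilon_k\in[0,1]$ such that, for $\nu_k$-a.e. $x$,*
$$m_v^x=e^{\varepsilon_k(v-W^x(v))}K^x\qquad\text{for all }v\in\mathcal B.$$

*Proof.* The set of $y$ for which $\kappa(\cdot,y)$ vanishes $\nu_k$-a.e. is $\nu_{k+1}$-null. Fix $x\in X$ such that $K^x$ gives this set no mass and (A2) holds at $x$. Almost every $x$ qualifies. Fix $v$, and write $m=m_v^x$ and $M=M_v^x$.

*Step 1: A two-point identity.* Let $x'\in X$, and denote its moment measures by $m'$ and $M'$. Put
$$a=\frac{\kappa(x,\cdot)}{\kappa(x,\cdot)+\kappa(x',\cdot)},\qquad a'=\frac{\kappa(x',\cdot)}{\kappa(x,\cdot)+\kappa(x',\cdot)},$$
with $0/0=0$. Suppose first that $K^x$ and $K^{x'}$ are not mutually singular. Then (17) reads $m'(a\phi)=\lambda\,m(a'\phi)$, where $\lambda=m'(a)/m(a')$ is smooth in $v$. Differentiation using (14) gives
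$$M'(a\phi\otimes h)-\lambda M(a'\phi\otimes h)=\lambda\,m(a'\phi)\,\tau(h),$$
where $\tau(h)=m'(h)-m(h)+\partial_h\log\lambda$. Taking $\phi=1$ shows that $\tau$ is a finite signed measure with a Lebesgue density.

Now take $h=a\psi$, and subtract the same identity with $\phi$ and $\psi$ exchanged. The terms containing $M'$ cancel by symmetry, leaving
$$[a'(y)a(z)-a(y)a'(z)]\,M(dy,dz)=a(y)a'(z)\,\tau(dy)m(dz)-a'(y)a(z)\,m(dy)\tau(dz).$$
The set $\{\kappa(x,\cdot)>0\}$ carries $m$, and $m$ is equivalent to Lebesgue measure there. On this set, put $r=\kappa(x',\cdot)/\kappa(x,\cdot)$ and $s=d\tau/dm$. Dividing by $a(y)a(z)$ yields
$$[r(y)-r(z)]\,M(dy,dz)=[s(y)r(z)-r(y)s(z)]\,m(dy)m(dz), \tag{18}$$
understood as equality of densities with respect to $M+m\otimes m$. If $K^x\perp K^{x'}$, then $r=0$ $m$-a.e., and (18) holds with $s=0$.

*Step 2: The second moment.* Write the Lebesgue decomposition as $M=c\,(m\otimes m)+M^\perp$, with $c$ symmetric. By (18), $r(y)=r(z)$ holds $M^\perp$-a.e. for every $x'\in X$. By Fubini's theorem, $\kappa(\cdot,y)$ and $\kappa(\cdot,z)$ are proportional for $M^\perp$-a.e. $(y,z)$. The marginals of $M^\perp$ are dominated by $m$. Hence (A1) and the choice of $x$ show that $M^\perp$ is carried by the diagonal.

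Write $r_i=r(y_i)$, $s_i=s(y_i)$, and $c_{ij}=c(y_i,y_j)$. The absolutely continuous part of (18) is $(r_1-r_2)c_{12}=s_1r_2-r_1s_2$. Multiply by $r_3$ and sum over cyclic permutations. All terms containing $s$ cancel, so for $m^{\otimes3}$-a.e. triple,
$$r_2r_3(c_{31}-c_{12})+r_3r_1(c_{12}-c_{23})+r_1r_2(c_{23}-c_{31})=0. \tag{19}$$
The coefficients in parentheses do not depend on $x'$. Fubini's theorem and (A2) give $c_{12}=c_{23}=c_{31}$ almost everywhere. Consequently $c_{12}=c_{23}=c_{34}$ for almost every quadruple, and $c$ is almost everywhere constant.

Put $\varepsilon(v)=1-c$. Since $M$ has marginal $m$, the diagonal measure $M^\perp$ has marginal $\varepsilon(v)m$. Thus $\varepsilon(v)\in[0,1]$, and (14) becomes
$$\partial_hm_v^x(\phi)=\varepsilon(v)\,C_v(\phi,h), \tag{20}$$
where $C_v$ denotes covariance under $m_v^x$. This holds for every $v\in\mathcal B$.

*Step 3: Independence of $v$.* Taking $\phi=h$ nonconstant under $K^x$ in (20) shows that $\varepsilon$ is smooth. A second differentiation gives
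$$\partial_h\partial_\psi m_v^x(\phi)=(\partial_h\varepsilon)\,C_v(\phi,\psi)+\varepsilon^2\,m_v^x(\bar\phi\,\bar\psi\,\bar h),$$
where bars denote centering under $m_v^x$. The left side and the last term are symmetric in $(h,\psi)$. Therefore
$$(\partial_h\varepsilon)\,C_v(\phi,\psi)=(\partial_\psi\varepsilon)\,C_v(\phi,h).$$
Given $h$, choose $\phi=\psi$ with $C_v(\phi,h)=0<C_v(\phi,\phi)$. This is possible because $m_v^x$ has no atoms. We obtain $\partial_h\varepsilon=0$, so $\varepsilon$ does not depend on $v$.

By (14) and (20), the function $t\mapsto e^{\varepsilon W^x(tv)}m_{tv}^x(\phi e^{-\varepsilon tv})$ has derivative zero. Comparing $t=0$ and $t=1$ proves the asserted formula, with an exponent $\varepsilon^x$ that may still depend on $x$.

*Step 4: Independence of $x$.* The number $\varepsilon^x$ is the $M_0^x$-mass of the diagonal, so it is measurable in $x$. Suppose that $x$ and $x'$ both qualify and that $K^x$ and $K^{x'}$ are not mutually singular. By (17), $e^{\varepsilon^xv}$ and $e^{\varepsilon^{x'}v}$ are proportional a.e. on the non-null set $\{\kappa(x,\cdot)\kappa(x',\cdot)>0\}$, for every $v$. Hence $\varepsilon^x=\varepsilon^{x'}$. Applying (A3) to the sets $\{x:\varepsilon^x\le t\}$ completes the proof. ∎

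### C. Characterization

**Theorem 3 (Characterization by optimal path measures).** *Fix $\mu_0$ and let $q\equiv0$. Suppose that Assumption 1 holds and that the system is not inert. The following are equivalent.*

*(a) The system is a lottery of some order $L$.*

*(b) There is a path measure $\mathbb Q$ such that $\mathbb P^*$ is the SB for $\mathbb Q$ for every $\mu_N$ with $J^*<\infty$.*

*(c) Property (B) holds.*

*In particular, if the system is not a lottery, then for every $\mathbb Q$ the set of $g$ for which $\mathbb P^g$ is the SB for $\mathbb Q$ is nowhere dense in $\mathcal B$.*

*Proof.* Theorem 1 shows that (a) implies (b), and Lemma 1 shows that (b) implies (c). Assume (c). Lemma 5 gives
$$F^g=\sum_{k<N}\varepsilon_k\big[v_{k+1}^g(x_{k+1})-v_k^g(x_k)\big]\qquad\mathbb P^R\text{-a.s.}$$
By Lemma 3, this is almost surely a function of $(x_0,x_N)$.

Suppose that $\varepsilon_{k-1}\ne\varepsilon_k$ for some $1\le k<N$. Then $v_k^g(x_k)$ is almost surely a function of $(x_j)_{j\ne k}$. By (15), so is $\mathsf K_k\chi(x_k)$ for each $\chi\in\mathcal B_0$. The conditional law of $x_k$ given the other states almost surely has a density, and $\mathcal B_0$ is countable. Hence there is a set of positive Lebesgue measure on which all the functions $\mathsf K_k\chi$ are constant. A nonzero integrable function supported on this set, with integral zero, contradicts (16).

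All $\varepsilon_k$ therefore equal one number $\varepsilon$. If $\varepsilon=0$, then (14) gives $W_k^x(v)=K_k^x(v)$, and the system is inert by (F3). Hence $\varepsilon>0$. Taking total masses in Lemma 5 gives
$$W_k^x(v)=\varepsilon^{-1}\log K_k^x(e^{\varepsilon v}).$$
Lemma 2 shows that $L=1/\varepsilon$ is an integer, and (5) gives (a). ∎

**Remark 1 (State costs).** For bounded $q$, let $\bar\pi$ be the policy (10) with $\mathbf g=(-q_0,\dots,-q_{N-1},0)$. Lemma 1 turns Problem 1 into a problem with zero state cost and reference policy $\bar\pi$. This replaces $W_k^x(v)$ by $W_k^x(v+v_{k+1})-W_k^x(v_{k+1})$, which preserves the form (5) in both directions. Theorem 3 therefore applies to any single bounded state cost, provided that Assumption 1 holds under $\bar\pi$. ◇

## VI. Conditions for nondegeneracy

We verify Assumption 1 for a class of additive models and then show that each of its four conditions is needed.

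### A. Additive systems

Consider
$$x_{k+1}=\bar f_k(x_k)+\eta_k(u_k,w_k), \tag{21}$$
where $\bar f_k$ is a $C^1$ diffeomorphism of $\mathbb R^n$ and $R_k$ does not depend on $x$. The following result is proved in Appendix III.

**Corollary 1 (Additive systems).** *Let $\mu_0$ have a positive density. Suppose that, for each $k$, the increment $\eta_k(u_k,w_k)$ under $R_k$ has a density $\varrho_k$ of one of the following types.*

*(i) The set $\{\varrho_k>0\}$ is bounded, open, and convex.*

*(ii) The density is continuous and positive, its Fourier transform is nonzero on a dense set, and, if $n=1$, the function $1/\varrho_k$ is not of the form $c_1e^{a_1z}+c_2e^{a_2z}$.*

*Then Assumption 1 holds. Suppose further that $q\equiv0$ and $\eta_k(u,w)=B_k(u)+w$ for all $k$, that some $w_k$ is not a.s. constant, and that some $B_k$ is not $R_k$-a.s. constant. Then all three statements of Theorem 3 fail.*

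For example, take $x_{k+1}=A_kx_k+B_ku_k+w_k$, with $A_k$ invertible, $B_k$ of full row rank, $R_k$ standard Gaussian, and $\mu_0$ a nondegenerate Gaussian. Without noise, the equivalence holds. With Gaussian noise of any nonzero covariance, it fails for every target-independent reference.

### B. Independence of the conditions

Each scalar system below has transition densities and violates exactly one of (A1)–(A4). None is inert or a lottery. Nevertheless, $F^g=\alpha(x_0)+\beta(x_N)$ with bounded $\alpha,\beta$ for every $g$. The divergences $D(\cdot\|\mathbb P^R)$ and $D(\cdot\|\mathbb P^g)$ then differ by a constant on the feasible set, so (B) holds with $\mathbb Q=\mathbb P^R$. Unless stated otherwise, $N=1$ and both $\mu_0$ and $R_k$ are standard Gaussian.

*Failure of (A1).* Let $x_1=\pm|x_0+u|$ with a fair sign. Then $\kappa(x,y)\propto e^{-(x^2+y^2)/2}\cosh(xy)$ and $\beta(y)=[g(y)+g(-y)]/2$. Condition (A2) holds because the functions $1/\cosh(xy_i)$ have distinct decay rates when the $|y_i|$ are distinct.

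*Failure of (A2).* Let $x_0$ be uniform on $(0,2)$ and $u$ uniform on $(0,1)^2$. Set $x_1=x_0u^1$, except that, when $x_0u^1<1$, a fair coin replaces this value by $\min(x_0,1)u^2$. Then $\kappa(x,y)=x^{-1}\mathbf 1_{\{0<y<x\}}$, which satisfies (A1) and (A3). By (13), one can take
$$\beta(y)=\tfrac12g(y)+\log\int_0^1e^{g(z)/2}dz\quad(y<1),\qquad \beta(y)=g(y)\quad(y\ge1).$$

*Failure of (A3).* Let $x_1=e^{x_0+u^1}$ if $x_0>0$, and $x_1=-e^{x_0+u^w}$ otherwise, with $w$ uniform on $\{1,2\}$. This joins lotteries of orders one and two. We have $\beta=g$ on $(0,\infty)$ and $\beta=g/2$ on $(-\infty,0)$.

*Failure of (A4).* Let $N=2$, $x_1=\pm e^{x_0+u_0}$, and $x_2=\log|x_1|+u_1$. The sign agrees with that of $x_0$ with probability $2/3$. Since $v_1^g$ is even, $F^g=g(x_2)-v_0^g(x_0)$.

In the last two examples, (A1) and (A2) follow from the linear independence of distinct exponentials on a half-line. The points $y$ and $-y$ at time one are distinguished by the sign of $x_0$.

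## VII. Conclusion

We extended the MaxEnt–SB equivalence from deterministic systems to lotteries of every integer order and gave a policy that realizes the bridge. At the level of optimal values, for all marginals and state costs, no further extension is possible. At the level of optimal path measures, the same holds for systems that are not inert and satisfy Assumption 1.

Theorem 3 does not cover singular transitions, although Theorems 1 and 2 do. A characterization by path measures alone in the singular case remains open.

## Appendix I. Proof of Proposition 1

By disintegration, a state-input distribution $\mathbf P$ is generated by a feasible policy exactly when it has the prescribed endpoint marginals and
$$\mathbb E_{\mathbf P}\big[\zeta(h_k,u_k)\big(\phi(x_{k+1})-p_k^{x_k,u_k}(\phi)\big)\big]=0$$
for all $k$ and all bounded Borel $\zeta,\phi$. These constraints define a convex set that is closed in total variation. By (2), $J$ differs by a constant from $D(\cdot\|\mathbf Q)$, where $\mathbf Q$ is the probability measure proportional to $e^{-q}\mathbf P^R$. Existence and uniqueness follow from (F1).

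Following [19], let $\pi_k(\cdot\mid x)$ be the conditional law of $u_k$ given $x_k=x$ under the minimizer. By induction, this Markov policy preserves the law of every pair $(x_k,u_k)$ and of $x_N$. By convexity of $D$, it does not increase the cost. Uniqueness shows that it generates the minimizer. ∎

## Appendix II. Proof of Lemma 4

Write $F^g=\sum_jF_j^g(x_j,x_{j+1})$, where $F_j^g$ is a bounded Borel version of the log-density of the $j$th transition. Since $\mathbb P^R$ is Markov, conditioning on $(x_k,x_{k+1})$ turns functions of $x_{0:k}$ into functions of $x_k$. It likewise turns functions of $x_{k+1:N}$ into functions of $x_{k+1}$. Lemma 3 therefore shows that $F_k^g$ is an $L^1$ limit of functions $\alpha_i(x_k)+\beta_i(x_{k+1})$. Pass to an almost surely convergent subsequence.

Let $X$ be the set of $x$ for which the convergence holds $K^x$-a.e. for every $g\in\mathcal B_0$. Then $\nu_k(X)=1$. For $x,x'\in X$, the difference $F_k^g(x,\cdot)-F_k^g(x',\cdot)$ is a.e. constant on $\{\kappa(x,\cdot)\kappa(x',\cdot)>0\}$. This proves (17) for $v=v_{k+1}^g$ with $g\in\mathcal B_0$.

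To reach all $v$, fix $x,x'\in X$ and define $a,a'$ as in the proof of Lemma 5. The measures $a\,m_v^{x'}$ and $a'm_v^x$ have the same null sets. Hence (17) is equivalent to
$$\iint\big[\xi'(a\phi)\xi(a'\psi)-\xi'(a\psi)\xi(a'\phi)\big]e^{(\xi+\xi')(v)}\,\Lambda^x(d\xi)\Lambda^{x'}(d\xi')=0 \tag{22}$$
for all $\phi,\psi\in\mathcal B$. Fix $\phi,\psi$, denote the bracket by $H(\xi,\xi')$, and set
$$\Theta_j=\iint H(\xi,\xi')\,(\xi+\xi')^{\otimes j}\,\Lambda^x(d\xi)\Lambda^{x'}(d\xi').$$
This is a symmetric signed measure of total variation at most $2^j\|H\|_\infty$. Each coordinate marginal of $|\Theta_j|$ is dominated by a multiple of $K^x+K^{x'}$, and so has a Lebesgue density. The left side of (22) equals $\sum_{j\ge0}\Theta_j(v^{\otimes j})/j!$.

We show by induction that every $\Theta_j$ vanishes. The choice $g=0$ gives $\Theta_0=0$. Suppose that $\Theta_i=0$ for $i<j$. Insert $v=v_{k+1}^{t\chi}$, with $\chi\in\mathcal B_0$ and $t\ne0$ rational. Divide by $t^j$ and let $t\to0$. By (15),
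$$\Theta_j\big((\mathsf K_{k+1}\chi)^{\otimes j}\big)=0.$$
Polarization gives $\Theta_j(\mathsf K_{k+1}\chi_1\otimes\dots\otimes\mathsf K_{k+1}\chi_j)=0$ for all $\chi_1,\dots,\chi_j\in\mathcal B_0$.

Fixing all factors but one defines a signed measure with an integrable density. By (16), the remaining factor can be replaced by any function in $\mathcal B$. Making this replacement in each factor in turn yields $\Theta_j=0$. Thus (22) holds for every $v$. ∎

## Appendix III. Proof of Corollary 1

By induction, each $\nu_k$ is equivalent to Lebesgue measure. After the substitution $z=\bar f_k(x)$, the function $\kappa_k(\cdot,y)$ becomes $\varrho(y-\cdot)$, where we omit the index $k$.

*Conditions (A1), (A3), and (A4).* Two proportional translates of a density have the same integral, and so are equal. A nonzero integrable function cannot have a nonzero period. This proves (A1).

By continuity of translation in $L^1$, the measures $K^x$ and $K^{x'}$ are not mutually singular when $\|\bar f(x)-\bar f(x')\|$ is small. If $A$ were a set excluded by (A3), then $\mathbf 1_{\bar f(A)}$ would be a.e. constant on every sufficiently small ball. It would then be a.e. constant on $\mathbb R^n$, a contradiction.

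The measure $\int\sigma(x)K^x\,dx$ is the convolution of $\varrho$ with the image of $\sigma\,dx$ under $\bar f$. The Fourier transform of $\varrho$ is nonzero on a dense set; in case (i), this follows from analyticity. Taking Fourier transforms proves (A4).

*Condition (A2) in case (i).* Let $E=\{\varrho>0\}$, $E_i=y_i-E$, and $\varrho_i=\varrho(y_i-\cdot)$. For almost every triple in (A2), the open set $E_1\cap E_2\cap E_3$ contains $\bar f(x)$. Suppose that
$$d_1\varrho_2\varrho_3+d_2\varrho_3\varrho_1+d_3\varrho_1\varrho_2=0\quad\text{a.e.}$$
nontrivially. At least two coefficients are then nonzero, say $d_2$ and $d_3$. Only the last term survives on $(E_1\cap E_2)\setminus E_3$, so this set is null. Likewise, $(E_1\cap E_3)\setminus E_2$ is null. With $\gamma(a)=\operatorname{vol}(E\cap(E+a))$, we obtain
$$\gamma(y_1-y_2)=\gamma(y_1-y_3)>0.$$

By the Brunn–Minkowski inequality, $\gamma^{1/n}$ is concave where it is positive. Also, $\gamma(a)<\gamma(0)$ for $a\ne0$. Thus $\gamma$ strictly decreases along each ray from the origin while it is positive. Its positive level sets are therefore null, and the displayed equality holds only for a null set of triples.

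*Condition (A2) in case (ii).* After division by $\varrho_1\varrho_2\varrho_3$, the condition asks for independence of the continuous functions $t_{y_i}=1/\varrho(y_i-\cdot)$. Any two of these with distinct indices $y_i$ are independent, by the proof of (A1).

Suppose that a set of triples of positive measure is dependent. By Fubini's theorem, there are a two-dimensional space $V$ and a set $E$ of positive measure such that $t_y\in V$ for all $y\in E$. For small $a$, the set $E\cap(E-a)$ has positive measure. Two distinct points of this set give a basis of $V$ whose translates by $a$ remain in $V$. Hence $V$ is invariant under small translations, and so under all translations.

Translations act continuously on $V$, and therefore by exponentials of commuting real $2\times2$ matrices. Simultaneous triangularization over $\mathbb C$ leaves three possible forms for an element of $V$:

- a linear combination of two real exponentials;
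- a real exponential times an affine function;
- a real exponential times a sinusoid.

Nonconstant factors in the last two forms change sign. Since $\varrho$ is positive,
$$1/\varrho(z)=c_1e^{a_1^\top z}+c_2e^{a_2^\top z}.$$
For $n=1$, this is excluded by assumption. For $n\ge2$, a nonzero translation orthogonal to $a_1-a_2$ multiplies $\varrho$ by a constant, contradicting the proof of (A1).

*Additive noise.* If $\eta_k(u,w)=B_k(u)+w$, then every $p_k^{x,u}$ is a translate of the law of $w_k$. Distinct translates are distinct measures, so the system is not inert.

Suppose that it is a lottery of order $L$, and choose $k$ with $w_k$ nonconstant. Then $L\ge2$ and $w_k$ has finite support. The difference $Y_1-Y_2$ in Definition 1 must consequently lie in a fixed finite set. This is impossible, because $Y_1$ and $Y_2$ are independent and have densities. The conclusion follows from Theorem 3. ∎
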